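# Hierarchical models: Random local proposal variances and exact Gaussian block updates for smooth factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian block updates are studied for targets that are the product of a Gaussian term and any number of low-dimensional factors, as in hierarchical, state space and generalized linear models. When the log-factors have bounded second and third derivatives, mixing components are constructed given which the whole target is exactly Gaussian. They are generated factor by factor, at bounded expected cost, and determine a local proposal covariance whose candidate is always accepted. The resulting Gibbs sampler is compared with a Langevin diffusion preconditioned by the roughness of the factors, in terms of asymptotic variances, spectral gap and entropy decay. The comparison involves only absolute (though large) constants and does not require log-concavity. For factors of bounded dimension that are smooth relative to a slowly varying metric, a Metropolized version mixes from a warm start at the rate given by the Poincaré constant of that metric, up to logarithms. Location and scale hierarchies and a stochastic volatility model are treated as examples.

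*Keywords:* data augmentation, efficiency, Gaussian proposal distribution, Langevin diffusion, local proposal variances, spectral gap

## 1. Introduction

The random walk Metropolis algorithm (RWM) and the Metropolis-adjusted Langevin algorithm (MALA) move a block of $n$ components by submitting a Gaussian candidate to a single accept/reject decision. Every factor of the target adds an error to the log acceptance ratio. On product targets, these errors force a proposal variance of order $n^{-1}$ for RWM and $n^{-1/3}$ for MALA. One unit of time of the limiting Langevin diffusion then costs order $n$ or $n^{1/3}$ iterations [26, 27].

Bédard [7] exploited a useful feature of hierarchical models. Within a Gibbs scheme, the proposal variance may depend on the mixing components without any correction to the acceptance probability. In the examples of [7], these local variances improve efficiency by roughly 7% to 40%, but leave the powers of $n$ unchanged. They also require tractable conditional expectations, and do not help when the blocks are strongly correlated.

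We ask how much local variances can achieve when the mixing components are designed for the purpose. For targets made of smooth low-dimensional factors, they remove the power of $n$ altogether. There are three main results.

1. **Exactness (Theorem 4).** Every factor whose logarithm has bounded second and third derivatives admits an explicit, exact Gaussian data augmentation. Simulating it requires the log-factor and its first two derivatives at fewer than three points on average. No integral has to be computed.

2. **Efficiency (Theorem 6).** For a target made of such factors, the resulting rejection-free sampler has relaxation time $O(1+C_P)$ and contracts relative entropy on the time scale $O(1+C_{LS})$. Here $C_P$ and $C_{LS}$ are the Poincaré and log-Sobolev constants of the target, in a metric that adds up the roughness of the factors, each weighted by its dimension. The implied constants are absolute.

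3. **Position-dependent metrics (Theorem 9).** Suppose that the factors have bounded dimension and are smooth only relative to smooth, slowly varying metrics. A Metropolized version then mixes from a warm start in $O(1+C_P)$ iterations up to logarithmic factors, where $C_P$ now refers to the position-dependent metric.

These results concern orders of magnitude. The constants in our proofs are large, and we do not claim an advantage over a tuned MALA in moderate dimensions.

Section 2 sets up the framework and Section 3 reviews earlier work. The local variances are constructed and analyzed in Section 4, and extended to position-dependent metrics in Section 5. Section 6 considers location and scale hierarchies, and Section 7 a stochastic volatility model.

## 2. Framework

Consider a probability density on $\mathbb R^n$ of the form

$$\pi(x)\ \propto\ \exp\left(-\tfrac12x^\top Qx+a^\top x\right)\prod_{j=1}^N\exp\{\ell_j(A_jx)\},\tag{1}$$

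where $Q\succeq0$ and $A_j$ is a $k_j\times n$ matrix. Integrability forces $Q+\sum_jA_j^\top A_j\succ0$. The hierarchical targets of [7] have this form, with $A_jx$ consisting of the mixing components and one further component.

We write $\|\cdot\|$ for the operator norm of a multilinear form, and $|v|_G^2=v^\top Gv$. A function $\ell\in C^3(\mathbb R^k)$ is called **$r$-regular** if

$$\|\nabla^2\ell(u)\|\le r^{-2}\quad\text{and}\quad\|\nabla^3\ell(u)\|\le r^{-3}\qquad\text{for all }u .$$

Concavity is not required. Logistic and Student log-likelihoods are examples.

A **Gaussian augmentation** of $\ell$ is a family of probability densities $q(\cdot|u)$, $u\in\mathbb R^k$, such that

$$e^{\ell(u)}q(z|u)=c(z)\exp\left\{m(z)^\top u-\tfrac12u^\top\Lambda(z)u\right\},\qquad\Lambda(z)\succ0 .\tag{2}$$

Given one for each factor, an iteration proceeds as follows.

**Algorithm 1 (Gaussian-within-Gibbs).**

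*1) Given the current state $x$, generate independent mixing components $Z_j\sim q_j(\cdot|A_jx)$. Set $\Lambda_j=\Lambda_j(Z_j)$ and $m_j=m_j(Z_j)$.*

*2) Draw the next state from*

$$\gamma_Z=\mathcal N\Big(M^{-1}\big(a+\textstyle\sum_jA_j^\top m_j\big),\ M^{-1}\Big),\qquad M=Q+\sum_jA_j^\top\Lambda_jA_j .\tag{3}$$

By (2), $\gamma_z$ is the conditional law of $X$ given $Z=z$ under the joint density $\pi(x)\prod_jq_j(z_j|A_jx)$. The chain is therefore $\pi$-reversible. The covariance $M^{-1}$ is local in the sense of [7], since it depends on the mixing components only. The matrix $M$ also inherits the sparsity of the model.

To measure efficiency, let $G(x)$ be a continuous field of positive-definite matrices. For bounded, locally Lipschitz $F$, set $\mathcal E(F)=\int\nabla F^\top G^{-1}\nabla F\,d\pi$. Let $C_P,C_{LS}\in(0,\infty]$ be the best constants in

$$\operatorname{Var}_\pi F\le C_P\,\mathcal E(F),\qquad\operatorname{Ent}_\pi F^2\le2C_{LS}\,\mathcal E(F).$$

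For centred $h\in L^2(\pi)$, define

$$v_G(h)=4\sup_F\{2\langle h,F\rangle_\pi-\mathcal E(F)\}\ \le\ 4C_P\operatorname{Var}_\pi h .$$

For constant $G$, this is the asymptotic variance of the time average of $h$ along the diffusion $dW=\frac12G^{-1}\nabla\log\pi(W)\,dt+G^{-1/2}dB$; see [19]. The corresponding quantity for a Markov kernel $P$ is $v(h,P)=\operatorname{Var}_\pi h+2\sum_{t\ge1}\langle h,P^th\rangle_\pi$.

## 3. Available literature about Gaussian block updates

### 3.1. Metropolized proposals

On smooth product targets, higher-order Gaussian proposals improve the variance from $n^{-1/3}$ to $n^{-1/5}$ [11]. Gaussian proposals built from quadratic approximations of each likelihood term are used in [15]. Position-dependent metrics are developed in [16], and step sizes depending on auxiliary variables in [20].

Dimension-free behaviour is known in several other settings. Updating small blocks in turn achieves it under sparsity and log-concavity conditions [29], under strong log-concavity [3], and for two-level models under posterior asymptotics [4]. For well-conditioned log-concave targets of the form (1), nearly dimension-free approximate sampling is obtained in [22] under an incoherence condition on the design. For the uniform law on a polytope with $m$ facets, a bound of $\tilde O(m)$ iterations is proved in [17].

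### 3.2. Gaussian augmentations

The classical exact augmentations rest on identities specific to one family: normal scale mixtures [2], the probit link [1], or the logistic link [25]. For the probit link, entropy contraction is proved in [5]. Other likelihoods are commonly replaced by finite normal mixtures [14, 18], which are approximate unless a global correction is added. The auxiliary variables of [10] apply generally, but produce truncated conditionals. Split Gibbs samplers have dimension-free rates for a perturbed target [30].

The closest theory concerns the Gibbs sampler with auxiliary variable $Y\sim\mathcal N(X,hI)$ [21, 28]. It converges at the rate of the Langevin diffusion under a Poincaré or log-Sobolev inequality [9]. Its conditional law is not Gaussian, however, so these results assume an oracle. The implementation of that oracle in [13] takes $h$ of order $n^{-1/2}$ up to logarithms; see also [8]. For targets (1) with regular factors, we obtain rates of the same form with no oracle and no approximation.

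Our construction borrows two ideas. Splitting a factor into a Gaussian minorant and a remainder comes from Firefly Monte Carlo [24], and using increasingly precise Gaussian observations comes from stochastic localization [12]. The new point is a splitting whose remainder is again regular, so that it can be iterated at a summable cost.

### 3.3. Results used below

The first two facts can be found in [6]. The third is the forward half of the log-Sobolev analysis in [9], after a linear change of variables.

**(F1)** Let $\nu\propto e^{-V}$ on $\mathbb R^n$, with $\nabla^2V\succ0$. Then $\operatorname{Var}_\nu F\le\int\nabla F^\top(\nabla^2V)^{-1}\nabla F\,d\nu$ (Brascamp–Lieb). If $\nabla^2V\succeq\alpha G$ with $G$ constant, the Poincaré and log-Sobolev constants of $\nu$ are at most $1/\alpha$ (Bakry–Émery). In that case, any law $\mu$ can be coupled with $\nu$ so that $\mathbb E|X-X'|_G^2\le(2/\alpha)\,\mathrm{KL}(\mu\|\nu)$ (Talagrand).

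**(F2)** If $\gamma$ is Gaussian with precision $M$, then $\gamma(B+\{v:|v|_M\le\varrho\})\ge\Phi(\Phi^{-1}(\gamma(B))+\varrho)$, where $\Phi$ is the standard normal distribution function.

**(F3)** Let $G$ be constant, $C_{LS}<\infty$ and $\nu_\lambda=\mathcal N(0,(\lambda G)^{-1})$. Then

$$\mathrm{KL}(\mu*\nu_\lambda\|\pi*\nu_\lambda)\le\frac{\lambda C_{LS}}{1+\lambda C_{LS}}\,\mathrm{KL}(\mu\|\pi).$$

## 4. Tuning the Gaussian-within-Gibbs

### 4.1. Local proposal variances

We work with a single factor on $\mathbb R^k$. Let $\theta\in(0,1/2]$ be a small absolute constant, fixed in Lemma 2, and put $\eta=\theta^2/4$. For $s>0$, let $\varphi_s$ and $\psi_s$ be the densities of $\mathcal N(0,\frac{s^2}{k+1}I)$ and $\mathcal N(0,\frac{s^2}{k}I)$, and let $\bar\varphi_s=(1-\eta)\varphi_s+\eta\psi_s$. Note that

$$\frac{\varphi_s(v)}{\psi_s(v)}=(1+1/k)^{k/2}e^{-|v|^2/(2s^2)},\qquad(1+1/k)^{k/2}\le\sqrt e .$$

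Given a function $\ell$ and a point $y$, let $\hat\ell$ be the second-order Taylor polynomial of $\ell$ at $y$, and set

$$b(u)=\frac{1-\eta}{\eta}\,\frac{\varphi_s(u-y)}{\psi_s(u-y)}\left\{1-e^{\hat\ell(u)-\ell(u)}\right\}.\tag{4}$$

This gives the identity

$$e^{\ell(u)}\bar\varphi_s(u-y)=(1-\eta)\,\varphi_s(u-y)\,e^{\hat\ell(u)}+\eta\,\psi_s(u-y)\,e^{\ell(u)}\{1+b(u)\}.\tag{5}$$

The first term on the right is Gaussian in $u$. In the second, the slightly wider density $\psi_s$ absorbs the Taylor error everywhere, including in the tails.

**Lemma 2.** *There is an absolute constant $\theta\in(0,1/2]$ with the following property. If $\ell$ is $r$-regular, $y\in\mathbb R^k$ and $s=\theta r$, then $|b|\le1/5$ and $\ell+\log(1+b)$ is $s$-regular.*

*Proof.* Put $\rho(w)=(\ell-\hat\ell)(y+sw)$ and $t=|w|$. The function $\rho$ vanishes at $0$ together with its first two derivatives. Moreover $\|\nabla^3\rho\|\le\theta^3$ and $\|\nabla^2\rho\|\le2\theta^2\le1/2$. Hence

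$$\|\nabla^i\rho(w)\|\le\theta^3(1+t)^3\quad(0\le i\le3),\qquad|\rho(w)|\le t^2/4 .$$

We have $|1-e^{-\rho}|\le|\rho|e^{|\rho|}$. Each derivative of $1-e^{-\rho}$ of order one to three equals $e^{-\rho}$ times a signed sum of at most five terms, each a product of one to three derivatives of $\rho$. For $0\le i\le3$, we thus have

$$\|\nabla^i(1-e^{-\rho})\|\le5\theta^3(1+t)^9e^{t^2/4},\qquad\|\nabla^ie^{-|w|^2/2}\|\le(1+t)^3e^{-t^2/2}.$$

Let $\tilde b(w)=b(y+sw)$. By Leibniz's rule,

$$\|\nabla^i\tilde b\|\le\frac{40\sqrt e\,\theta^3}{\eta}\,\sup_{t\ge0}(1+t)^{12}e^{-t^2/4}=C_0\theta\qquad(0\le i\le3),$$

where $C_0$ is absolute. Take $\theta=1/(5C_0)$.

Then $|b|\le1/5$, and $\|\nabla^i\tilde b\|/(1+\tilde b)\le1/4$ for $i\le 3$. Consequently,

$$\|\nabla^2\log(1+\tilde b)\|\le\tfrac14+\tfrac1{16},\qquad\|\nabla^3\log(1+\tilde b)\|\le\tfrac14+\tfrac3{16}+\tfrac2{64}.$$

Both bounds are below $1/2$. The second and third derivatives of $w\mapsto\ell(y+sw)$ have norm at most $1/4$. The sum of the two functions is therefore $1$-regular in $w$, that is, $s$-regular in $u$. □

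The splitting (5) can thus be applied again to its own remainder.

**Algorithm 3 (Mixing components for one factor).** *Let $\ell$ be $r$-regular and let $u$ be the current value. Set $\ell^{(1)}=\ell$ and $s_t=\theta^tr$. For $t=1,2,\ldots$:*

*1) Draw $y_t$ from the density $\bar\varphi_{s_t}(u-\cdot)$. Let $\hat\ell^{(t)}$ be the second-order Taylor polynomial of $\ell^{(t)}$ at $y_t$.*

*2) With probability*

$$\frac{(1-\eta)\varphi_{s_t}(u-y_t)}{\bar\varphi_{s_t}(u-y_t)}\exp\{\hat\ell^{(t)}(u)-\ell^{(t)}(u)\},$$

*stop, set $T=t$, and return $z=(T,y_1,\ldots,y_T)$.*

*3) Otherwise set $\ell^{(t+1)}=\ell^{(t)}+\log(1+b_t)$, where $b_t$ is the function (4) built from $\ell^{(t)}$, $y_t$ and $s_t$.*

By Lemma 2 and induction, $\ell^{(t)}$ is $s_{t-1}$-regular. By (5), the expression in step 2 is then a probability.

The function $\ell^{(t)}$ depends on $y_1,\ldots,y_{t-1}$ but not on the current value $u$. Its value and first two derivatives at a point follow, by the chain rule, from those of $\ell$ at the same point. The algorithm therefore queries $\ell$ only at $u,y_1,\ldots,y_T$, and performs $O(T^2)$ operations on $k\times k$ matrices.

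From now on, $\Gamma=7/\theta^2$.

**Theorem 4.** *Let $\ell$ be $r$-regular on $\mathbb R^k$. The output law $q(\cdot|u)$ of Algorithm 3 is a Gaussian augmentation of $\ell$, with*

$$\begin{aligned}\Lambda&=\Big(k\sum_{t\le T}s_t^{-2}+s_T^{-2}\Big)I-\nabla^2\ell^{(T)}(y_T),\\ m&=k\sum_{t\le T}s_t^{-2}y_t+s_T^{-2}y_T+\nabla\ell^{(T)}(y_T)-\nabla^2\ell^{(T)}(y_T)\,y_T .\end{aligned}$$

*For all $u,v\in\mathbb R^k$ and $t\ge1$, we have $\mathbb P(T\ge t|u)\le(\theta^2/2)^{t-1}$, $\Lambda\succeq r^{-2}I$, and*

$$\mathbb E\big[\|\Lambda\|\,\big|\,u\big]\le\frac{6k}{\theta^2r^2},\qquad\mathrm{KL}\big(q(\cdot|u)\,\big\|\,q(\cdot|u+v)\big)\le\frac{\Gamma k}{2r^2}\,|v|^2 .\tag{6}$$

*Proof.* By (5), the density of drawing $y_t$ and continuing is $\eta\psi_{s_t}(u-y_t)\{1+b_t(u)\}$. Its integral over $y_t$ is at most $6\eta/5\le\theta^2/2$. This gives the tail bound, so $T$ is almost surely finite.

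With respect to counting measure for $T$ and Lebesgue measure for the $y_t$, the output has density

$$q(z|u)=(1-\eta)\,\varphi_{s_T}(u-y_T)\,e^{\hat\ell^{(T)}(u)-\ell^{(T)}(u)}\prod_{t<T}\eta\,\psi_{s_t}(u-y_t)\{1+b_t(u)\}.$$

Since $e^{\ell^{(T)}}=e^\ell\prod_{t<T}(1+b_t)$, the non-Gaussian terms cancel:

$$e^{\ell(u)}q(z|u)=(1-\eta)\,\eta^{T-1}\,e^{\hat\ell^{(T)}(u)}\,\varphi_{s_T}(u-y_T)\prod_{t<T}\psi_{s_t}(u-y_t).$$

This is (2), with the stated $\Lambda$ and $m$.

As $\|\nabla^2\ell^{(T)}\|\le s_T^{-2}$, we have $r^{-2}I\preceq\Lambda\preceq3k\sum_{t\le T}s_t^{-2}I$. Thus

$$\mathbb E\big[\|\Lambda\|\,\big|\,u\big]\le3kr^{-2}\sum_{t\ge1}\theta^{-2t}(\theta^2/2)^{t-1}=6k\theta^{-2}r^{-2}.$$

For the last bound, (2) gives

$$\log\frac{q(z|u)}{q(z|u+v)}=\ell(u+v)-\ell(u)-(m-\Lambda u)^\top v+\tfrac12v^\top\Lambda v .$$

Under $q(\cdot|u)$, the left side has an integrable negative part, and $\Lambda$ is integrable. Using both $v$ and $-v$ shows that $m-\Lambda u$ is integrable.

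The expectation of the right side is a nonnegative, differentiable function of $v$ that vanishes at $0$. Its gradient vanishes there, so $\mathbb E[m-\Lambda u|u]=\nabla\ell(u)$. The divergence in (6) therefore equals

$$\ell(u+v)-\ell(u)-\nabla\ell(u)^\top v+\tfrac12v^\top\mathbb E[\Lambda|u]\,v\ \le\ \tfrac12(1+6k\theta^{-2})\,r^{-2}|v|^2 ,$$

which proves (6). □

### 4.2. Efficiency

Inequality (6) says that the mixing components carry a bounded amount of information about $u$. This is what lets the chain move. The next lemma combines the usual operator description of a two-block Gibbs sampler [23] with the Hellinger form of the Cramér–Rao inequality. We write $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$, and recall that $H^2\le\mathrm{KL}$.

**Lemma 5.** *Let $\pi$ be a density on an open set $\mathcal X$. Let $q_x$, $x\in\mathcal X$, be probability densities such that*

$$H^2(q_x,q_{x'})\le\tfrac D4\,|x'-x|^2_{G(x)}\qquad\text{whenever }|x'-x|_{G(x)}\le1 .$$

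*Let $P_*$ be the kernel that draws $Z\sim q_x$, and then draws from the conditional law of $X$ given $Z$ under $\pi(x)q_x(z)$. Then $P_*$ is positive semi-definite and*

$$v(h,P_*)\le\operatorname{Var}_\pi h+\tfrac D2\,v_G(h)$$

*for every centred $h\in L^2(\pi)$. On centred functions, the norm of $P_*$ is at most $1-(1+DC_P)^{-1}$.*

*Proof.* Let $KF(x)=\int Fq_x$. This operator is a contraction from the $L^2$ space of $Z$ to $L^2(\pi)$, and $P_*=KK^*$. For bounded $F$, the Cauchy–Schwarz inequality gives

$$|KF(x')-KF(x)|^2\le2H^2(q_x,q_{x'})\int\{F-KF(x)\}^2(q_x+q_{x'}).$$

Hence $KF$ is locally Lipschitz. As $x'\to x$, the integral tends to $2\operatorname{Var}(F|x)$, so that $\nabla(KF)^\top G^{-1}\nabla(KF)\le D\operatorname{Var}(F|x)$ almost everywhere. Integrating over $x$,

$$\mathcal E(KF)\le D\,\langle F,(I-K^*K)F\rangle .$$

By the spectral theorem and the density of bounded functions,

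$$\begin{aligned}\sum_{t\ge1}\langle h,P_*^th\rangle&=\sum_{t\ge0}\langle K^*h,(K^*K)^tK^*h\rangle=\sup_F\big\{2\langle h,KF\rangle-\langle F,(I-K^*K)F\rangle\big\}\\&\le\sup_F\big\{2\langle h,KF\rangle-\mathcal E(KF)/D\big\}\le\tfrac D4\,v_G(h).\end{aligned}$$

This proves the variance bound.

The last expression is at most $DC_P\|h\|^2$ for every centred $h$. Every spectral value $\lambda$ of $P_*$ on centred functions therefore satisfies $\lambda/(1-\lambda)\le DC_P$. □

**Theorem 6.** *Let $\pi$ be as in (1), with each $\ell_j$ being $r_j$-regular. Let $G$ be any constant positive-definite matrix such that*

$$G\ \succeq\ \sum_{j=1}^Nk_j\,r_j^{-2}A_j^\top A_j .$$

*Let $P$ be the kernel of Algorithm 1, with mixing components generated by Algorithm 3. Then:*

*(i) $v(h,P)\le\operatorname{Var}_\pi h+\Gamma\,v_G(h)$ for every centred $h\in L^2(\pi)$;*

*(ii) $P$ is positive semi-definite, with spectral gap at least $(1+2\Gamma C_P)^{-1}$;*

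*(iii) for every initial law $\mu$,*

$$\mathrm{KL}(\mu P\|\pi)\le\Big(1-\frac1{2+6\Gamma C_{LS}}\Big)\mathrm{KL}(\mu\|\pi).$$

*Proof.* Let $q_x=\prod_jq_j(\cdot|A_jx)$. Summing (6) over the factors gives

$$\mathrm{KL}(q_x\|q_{x'})\le\tfrac\Gamma2|x-x'|_G^2 .\tag{7}$$

Parts (i) and (ii) follow from Lemma 5 with $D=2\Gamma$.

For (iii), we may assume that $C_{LS}$ and $\Delta=\mathrm{KL}(\mu\|\pi)$ are finite. For the analysis only, introduce $Y\sim\mathcal N(X,(3\Gamma G)^{-1})$, independent of $Z$ given $X$. We compare the joint laws of $(X,Y,Z)$ under $X\sim\mu$ and under $X\sim\pi$. Write $\Delta_Y$, $\Delta_Z$ and $\Delta_{Y,Z}$ for the divergences between the indicated marginals, and $\mu_y$, $\pi_y$ for the conditional laws of $X$ given $Y=y$.

Since $Q\succeq0$, we have $-\nabla^2\log\pi\succeq-G$. Hence $-\nabla^2\log\pi_y\succeq(3\Gamma-1)G\succeq2\Gamma G$. Couple $\mu_y$ and $\pi_y$ as in (F1). Joint convexity of the divergence and (7) yield

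$$\mathrm{KL}\Big(\int q_x\,\mu_y(dx)\,\Big\|\int q_x\,\pi_y(dx)\Big)\le\tfrac\Gamma2\,\mathbb E|X-X'|_G^2\le\tfrac12\,\mathrm{KL}(\mu_y\|\pi_y).$$

Average over the law of $Y$ under $\mu$. By the chain rule, this gives $\Delta_{Y,Z}-\Delta_Y\le\frac12(\Delta-\Delta_Y)$.

Data processing and (F3) now give

$$\mathrm{KL}(\mu P\|\pi)\le\Delta_Z\le\Delta_{Y,Z}\le\frac{\Delta+\Delta_Y}2\le\frac12\Big(1+\frac{3\Gamma C_{LS}}{1+3\Gamma C_{LS}}\Big)\Delta ,$$

which is (iii). □

Theorem 6 holds for every $n$ and $N$, and time is not rescaled. The matrix $Q$ does not appear in the condition on $G$, so a stiff Gaussian prior never forces smaller steps. Part (i) requires no Poincaré inequality, and so also applies to heavy-tailed targets.

### 4.3. Fixed proposal variances

Algorithm 3 occasionally produces very small variances. In general, neither a fixed variance nor a variance bounded away from zero can be used instead.

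**Proposition 7.** *Let $k=1$. If $\ell$ has a Gaussian augmentation with $\Lambda\le\lambda$ for some constant $\lambda$, then $e^\ell$ extends to an entire function. In particular, logistic and Student factors have no such augmentation.*

*Proof.* Integrating (2) gives $e^{\ell(u)}=\int c(z)e^{mu-\Lambda u^2/2}dz$. For complex $u$ with $|u|\le R$, the modulus of the integrand is at most $e^{\lambda R^2}$ times the sum of its values at $R$ and $-R$. This bound is integrable, so the integral is entire. The functions $(1+e^{-u})^{-1}$ and $(1+u^2/\nu)^{-(\nu+1)/2}$ have complex singularities. □

## 5. Position-dependent metrics

Scale hierarchies and volatility models have unbounded derivatives. Some of their factors also decay faster than any Gaussian, which rules out (2). We treat such factors by first localizing them and then adding a Metropolis step.

Let $\ell_j\in C^3(\Omega_j)$, with $\Omega_j\subset\mathbb R^{k_j}$ open and $k_j\le k$. The target is now (1) restricted to $\mathcal X=\{x:A_jx\in\Omega_j\text{ for all }j\}$. Each factor is equipped with a $C^3$ field $g_j$ of positive-definite matrices. Dropping the index $j$ and writing $|v|_u=|v|_{g(u)}$, we assume the following for every $u\in\Omega$.

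**(A)** If $|u'-u|_u\le1$, then $u'\in\Omega$ and $\frac14g(u)\preceq g(u')\preceq4g(u)$.

**(B)** The forms $\nabla^2\ell(u)$, $\nabla^3\ell(u)$ and $\nabla^ig(u)$, $i=1,2,3$, have norm at most $1$ with respect to $|\cdot|_u$. Here $\nabla^ig$ is viewed as an $(i+2)$-linear form.

Other constants in (B), or a smaller radius in (A), are absorbed by multiplying $g$ by a constant. In this section, $C$ denotes constants that depend only on $k$.

Fix $L\ge256$. Given $u$, a centre $c=u+g(u)^{-1/2}\xi$ is drawn, where $\xi$ has density proportional to $(1-|\xi|^2)_+^L$. The density of $c$ is

$$p(c|u)=\text{const}\cdot\det g(u)^{1/2}\,\big(1-|u-c|_u^2\big)_+^L .$$

By (A), $c\in\Omega$ and $|\cdot|_c\le2|\cdot|_u$.

Now fix $c\in\Omega$ and put $\ell^c(u)=\ell(u)+\log p(c|u)$. On the ball $|u-c|_c\le1/4$, condition (A) gives $|u-c|_u^2\le1/4$. By (A) and (B), the second and third derivatives of $\ell^c$ are then bounded by $CL$ on this ball, in the norm $|\cdot|_c$.

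Let $\ell^c_1$ be the first-order Taylor polynomial of $\ell^c$ at $c$. Let $\chi$ be a fixed smooth function equal to $1$ on $[0,1/64]$ and to $0$ on $[1/32,\infty)$. Define

$$\tilde\ell^c(u)=\ell^c_1(u)+\chi(|u-c|_c^2)\,\{\ell^c(u)-\ell_1^c(u)\},$$

the second term being zero outside the ball. This function is defined on the whole space and equals $\ell^c$ where $|u-c|_c\le1/8$. Its second and third derivatives are bounded by $C_1L$ in the norm $|\cdot|_c$, for some $C_1=C_1(k)\ge1$. It is therefore $(C_1L)^{-1/2}$-regular as a function of $g(c)^{1/2}u$.

**Algorithm 8 (Metropolized Gaussian-within-Gibbs).**

*1) Given $x$, draw independent centres $c_j\sim p_j(\cdot|A_jx)$.*

*2) Apply Algorithm 3 to $\tilde\ell_j^{c_j}$ at $A_jx$, in the coordinates $g_j(c_j)^{1/2}u$. Express $\Lambda_j$ and $m_j$ in the original coordinates.*

*3) Draw a candidate $y$ from (3), and accept it with probability $1\wedge\prod_jW_j(A_jy)/W_j(A_jx)$. Here $W_j=\exp(\ell_j^{c_j}-\tilde\ell_j^{c_j})$ on $\Omega_j$, and $W_j=0$ elsewhere.*

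**Theorem 9.** *Assume (A) and (B), and let $G$ be a continuous positive-definite field with $G(x)\succeq\sum_jA_j^\top g_j(A_jx)A_j$. The kernel $P$ of Algorithm 8 is $\pi$-reversible, and its stationary rejection rate is at most $CNe^{-L/C}$. If $\mu\le\beta\pi$, then*

$$\|\mu P^t-\pi\|_{TV}\le\sqrt\beta\,\exp\Big(-\frac t{1+CLC_P}\Big)+Ct\beta Ne^{-L/C}.\tag{8}$$

*In particular, suppose that $C_P<\infty$ and $0<\varepsilon<1/2$, and take $L$ to be a sufficiently large multiple of $\log\{\beta N(2+C_P)/\varepsilon\}$. Then distance $\varepsilon$ is reached within*

$$C(1+C_P)\log^2\{\beta N(2+C_P)/\varepsilon\}$$

*iterations.*

*Proof.* Let $Z$ collect the variables drawn in steps 1 and 2. By Theorem 4, the conditional density of $X$ given $Z=z$ is

$$\pi_z(x)\propto\gamma_z(x)\prod_jW_j(A_jx).$$

Step 3 is an independence Metropolis–Hastings update for $\pi_z$, so $P$ is reversible. Let $P_*$ be the kernel in which step 3 is replaced by an exact draw from $\pi_z$.

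*The spectral gap of $P_*$.* Consider one factor. By (B),

$$|\partial_v\log p(c|u)|\le\Big(\frac k2+\frac{3L|\xi|}{1-|\xi|^2}\Big)|v|_u .$$

Since $|\xi|^2\sim\mathrm{Beta}(k_j/2,L+1)$, we have

$$\mathbb E\,\frac{|\xi|^2}{(1-|\xi|^2)^2}=\frac{(k_j/2)(k_j/2+L)}{L(L-1)} .$$

Thus $\int(\partial_v\sqrt p)^2dc\le CL|v|_u^2$. Integrating along a segment and using (A) gives $H^2(p(\cdot|u),p(\cdot|u+v))\le CL|v|_u^2$ for $|v|_u\le1$.

For any $c$ with $p(c|u)>0$, inequality (6) bounds the squared Hellinger distance between the outputs of step 2 at $u$ and at $u+v$ by $CL|v|_c^2\le4CL|v|_u^2$. The triangle inequality in $L^2$ then gives a bound $CL|v|_u^2$ for the two steps together.

Squared Hellinger distances are subadditive over independent factors. Lemma 5 therefore applies with $D=CL$. As $\|d\mu/d\pi-1\|_{L^2(\pi)}\le\sqrt\beta$, the first term in (8) bounds $\|\mu P_*^t-\pi\|_{TV}$.

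*Comparison of $P$ and $P_*$.* Let

$$B=\{x:|A_jx-c_j|_{c_j}\le1/8\text{ for all }j\},$$

and define $B'$ in the same way with radius $1/16$. Comparing the density of $\xi$ on $|\xi|>1/32$ and on $|\xi|<1/64$ gives $\mathbb P(|\xi|>1/32)\le Ce^{-L/C}$. In stationarity, we therefore have

$$\delta:=\mathbb P(X\notin B')=\mathbb E[1-\pi_Z(B')]\le CNe^{-L/C}.$$

By Markov's inequality, $\pi_Z(B')\ge1/2$ with probability at least $1-2\delta$. Fix such a value $z$. On $B$, all the $W_j$ equal one, so $\pi_z$ is proportional to $\gamma_z$ there. Hence $\gamma_z(B)\le2\gamma_z(B')$.

Theorem 4 gives $M\succeq L\,A_j^\top g_j(c_j)A_j$ for every $j$. Thus $B$ contains $B'+\{v:|v|_M\le\varrho\}$, where $\varrho=\sqrt L/16\ge1$. Writing $\gamma_z(B')=\Phi(\zeta)$, fact (F2) yields

$$\Phi(\zeta+\varrho)\le\gamma_z(B)\le2\Phi(\zeta).$$

If $\zeta\le-1$, log-concavity of $\Phi$ would give $\Phi(\zeta+1)/\Phi(\zeta)\ge\Phi(0)/\Phi(-1)>2$, a contradiction. Hence $\zeta>-1$, and $\gamma_z(B)\ge\Phi(\varrho-1)$.

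A move from $B$ to $B$ is always accepted, which proves the bound on the rejection rate. Moreover, $\gamma_z$ and $\pi_z$ agree after conditioning on $B$. It follows that

$$\int\|P(x,\cdot)-P_*(x,\cdot)\|_{TV}\,\pi(dx)\le4\delta+\Phi(1-\varrho)\le CNe^{-L/C}.$$

Since $\mu P^s\le\beta\pi$ for every $s$, a telescoping sum bounds $\|\mu P^t-\mu P_*^t\|_{TV}$ by the second term in (8). The final statement follows on taking $t=\lceil(1+CLC_P)\log(2\beta/\varepsilon)\rceil$. □

## 6. Hierarchies through location and scale

### 6.1. Location mixing parameters

For concave log-factors, Theorem 6 gives a guarantee from an explicit initial law.

**Corollary 10.** *Let each $\ell_j$ be $r_j$-regular, with $\nabla^2\ell_j\preceq-\alpha_jI$ for some $\alpha_j\ge0$. Suppose that $J=Q+\sum_j\alpha_jA_j^\top A_j\succ0$, and that $\sum_jk_jr_j^{-2}A_j^\top A_j\preceq\kappa J$ for some $\kappa>0$. Then the sampler of Theorem 6 has spectral gap at least $(1+2\Gamma\kappa)^{-1}$. If $x^*$ is the mode of $\pi$ and $\mu=\mathcal N(x^*,\{(1+\kappa)J\}^{-1})$, then*

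$$\mathrm{KL}(\mu P^t\|\pi)\le\frac n2\log(1+\kappa)\,\exp\Big(-\frac t{2+6\Gamma\kappa}\Big).$$

*Proof.* We have $J\preceq-\nabla^2\log\pi\preceq(1+\kappa)J$. With $G=\kappa J$, fact (F1) gives $C_P,C_{LS}\le\kappa$. Expanding $\log\pi$ around $x^*$, the same two bounds give $\mu\le(1+\kappa)^{n/2}\pi$. Now apply Theorem 6. □

Consider a location hierarchy, nested or crossed, of any depth. Suppose that each non-Gaussian link has log-density $\ell_j^0((A_jx-d_j)/r_j)$ with $k_j=1$, where $\ell_j^0$ is $1$-regular and $(\ell_j^0)''\le-\alpha<0$. One may then take $\kappa=1/\alpha$, whatever the design, the data, the scales $r_j$ and the Gaussian prior.

By contrast, take one Gaussian location parameter of fixed prior variance, with $n$ identical links of this kind attached to it. Its conditional variance given the other components is $O(1/n)$. Even the exact Gibbs sampler on the two blocks used in [7] then has relaxation time at least of order $n$.

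For logistic regression with design matrix $A$ and $Q\succ0$, the log-factors are $2$-regular, and one may take $\kappa=\frac14\|AQ^{-1}A^\top\|$. This is the form of the probit bound in [5]. Corollary 10 provides such a bound for every regular concave log-likelihood.

### 6.2. Scale mixing parameter

Consider the normal-gamma-Student target of [7],

$$\pi(x)\propto e^{-x_1^2/2-x_2}\,x_2^2\prod_{i=3}^nx_2^{1/2}\left\{1+x_2(x_i-x_1)^2/7\right\}^{-4},\qquad x_2>0 .$$

Each Student factor is a function of $(s,u)=(x_2,x_i-x_1)$. We equip it with the metric $c_0\{ds^2/s^2+du^2/(s^{-1}+u^2)\}$, and the factor $x_2^2$ with the metric $c_0\,ds^2/s^2$.

**Corollary 11.** *For a sufficiently large absolute constant $c_0$, Algorithm 8 applied jointly to all $n$ components reaches distance $\varepsilon$ from any $\mu\le\beta\pi$ in $O(n\log^2(\beta n/\varepsilon))$ iterations.*

*Proof.* Fix $(s,u)$, and let $\rho^2=s^{-1}+u^2$ and $\omega=u/\rho\in(-1,1)$. Use the affine coordinates $w$ defined by $s'=s(1+w_1)$ and $u'=u+\rho w_2$. Up to an additive constant, the log-factor becomes

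$$-\tfrac72\log(1+w_1)-4\log\Big\{\frac{7(1-\omega^2)}{1+w_1}+(\omega+w_2)^2\Big\},$$

and the metric becomes $c_0$ times

$$\frac{dw_1^2}{(1+w_1)^2}+\Big\{\frac{1-\omega^2}{1+w_1}+(\omega+w_2)^2\Big\}^{-1}dw_2^2 .$$

Both expressions are smooth in $(w,\omega)$ near the compact set $\{0\}\times[-1,1]$, and the second is Euclidean at $w=0$. Conditions (A) and (B) thus hold for large $c_0$. The factor $x_2^2$ is handled in the same way.

Under $\pi$, the variables $x_1$, $\sigma=\log x_2$ and $\zeta_i=\operatorname{arsinh}\{\sqrt{x_2}\,(x_i-x_1)\}$ are independent. The first two have log-concave densities, and the density of $\zeta_i$ is within constant factors of $e^{-7|\zeta|}$. By bounded perturbation and tensorization [6], their joint law has a Euclidean Poincaré constant bounded uniformly in $n$.

Let $G$ be the sum of $dx_1^2$ and the factor metrics. For the $i$th factor, $du/\rho=d\zeta_i-\frac12\tanh(\zeta_i)\,d\sigma$. Hence $G$ is at most $Cn$ times the Euclidean metric in the new variables, and $C_P\le Cn$. Theorem 9 applies. □

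The factor $n$ here belongs to the diffusion itself. Since $G\succeq c_0(n-2)\,d\sigma^2$, functions of $\sigma$ show that $C_P$ is of order $n$ exactly.

## 7. A stochastic volatility model

In the volatility model of [7, 18], the latent vector is a stationary Gaussian autoregression with coefficient $|\phi|<1$ and innovation variance $\tau^2$. Given these parameters and the observations $d_1,\ldots,d_n$, its density is

$$\pi(x)\propto\exp\left(-\tfrac12x^\top Qx\right)\prod_{i=1}^n\exp\left\{-\tfrac12(x_i+d_i^2e^{-x_i})\right\},$$

with $Q$ tridiagonal. In [7], this block is updated with local variances proportional to $n^{-1}$ or $n^{-1/3}$. We use Algorithm 8 with $g_i(u)=1+d_i^2e^{-u}$.

**Corollary 12.** *Let $\kappa=\max\{2,\tau^2/(1-|\phi|)^2\}$. For every data set, Algorithm 8 reaches distance $\varepsilon$ from any $\mu\le\beta\pi$ in $O(\kappa\log^2(\beta n\kappa/\varepsilon))$ iterations, each of expected cost $O(n)$.*

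*Proof.* We have $g_i\ge1$, and $g_i$ changes by a factor of at most $e$ over a unit interval. This gives (A). The quantities $|\ell_i''|$, $|\ell_i'''|$, $|g_i'|$, $|g_i''|$ and $|g_i'''|$ are all at most $g_i$, which gives (B).

The absolute row sums of the covariance matrix $Q^{-1}$ are at most $\tau^2/(1-|\phi|)^2$, so $I\preceq\kappa Q$. Therefore

$$G(x):=\operatorname{diag}(g_i(x_i))\preceq\kappa\left\{Q+\tfrac12\operatorname{diag}(d_i^2e^{-x_i})\right\}=-\kappa\nabla^2\log\pi(x).$$

By (F1), $C_P\le\kappa$, and Theorem 9 applies. The matrix $M$ is tridiagonal, so a draw from (3) costs $O(n)$. □

This result concerns the latent block only; it does not cover the updates of $(\tau^2,\phi)$.

## 8. Discussion

For targets made of regular factors of bounded dimension, proposal variances do not need to shrink with the dimension. Each factor draws its own variance, which is usually proportional to the squared length scale of that factor and is occasionally much smaller. These rare refinements correct the non-Gaussian error exactly, so nothing accumulates in a global acceptance ratio. The Gaussian block update then keeps pace with the preconditioned Langevin diffusion, up to an absolute constant.

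The approach has several limits. It requires known derivative bounds and one Gaussian draw with precision $M$ per iteration, which is cheap mainly for sparse or structured models. It gives no guarantee beyond that of the diffusion, as Section 6.2 shows. For position-dependent metrics, we have obtained warm-start bounds but no spectral gap.

The constant $\Gamma$ also comes from crude estimates. A natural next step is to determine, for a given factor, the Gaussian augmentation with the smallest expected precision. This would be the optimal scaling problem for the present samplers, and it involves only one factor at a time.
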